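# Optimal support recovery in sparse topic models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A topic model explains the word frequencies of $n$ documents of length $N$ through a $p\times K$ word-topic matrix $A$. Zeros in $A$ are known to speed up its estimation. This paper asks when the zeros themselves can be found.

We answer the question for Dirichlet$(\alpha)$ topic weights, given anchor words, and words whose expected count in any document is at most one. For each entry in the row of such a word, we derive a lower bound on the estimation error and a polynomial-time confidence interval. The two match up to constants when the anchor words carry a fixed share of each topic. The bounds are non-asymptotic and allow $K$ to grow.

This determines the smallest nonzero entry that permits exact support recovery. If each word belongs to at most $d$ topics, there is a transition at $(d-1)\alpha=1$. Below it, and for long enough documents, the usual exponent $1/2$ improves to $1/\{1+(d-1)\alpha\}$. Sparsity thus changes the exponent of the rate. We also prove that the word co-occurrence matrix, on which the standard anchor-word estimators are built, discards information needed for optimal detection.

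## 1 Introduction

Topic models summarize a corpus by a few distributions over the vocabulary. A fitted topic is usually read as a list of the words that belong to it. It is therefore natural to ask whether the data can tell a word that a topic uses rarely from one that it never uses.

We observe independent frequency vectors
$$
X_i\mid W_i\ \sim\ N^{-1}\,\mathrm{Multinomial}_p(N,AW_i),\qquad i\in[n]. \tag{1}
$$
The columns of $A\in\mathbb R_+^{p\times K}$ and the topic weights $W_i\in\mathbb R_+^K$ are probability vectors. The weights are not observed.

Bing, Bunea and Wegkamp (2020b), henceforth BBW, showed that the minimax $\ell_1$ rate for $A$ is $K\sqrt{\|A\|_0/(nN)}$, up to a logarithm and under regularity conditions. Their estimator, STM, takes a list of anchor words as input. We do the same.

**Assumption 1.** We are given disjoint nonempty sets $L_1,\dots,L_K\subset[p]$ such that, for $j\in L_k$, the only nonzero entry of row $j$ is $A_{jk}$.

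Write $L=\bigcup_kL_k$, $\tau_k=\sum_{j\in L_k}A_{jk}$ and $\tau=\min_k\tau_k$. The visibility of a small entry depends on how documents mix topics, so we need a model for the weights. We use latent Dirichlet allocation (Blei et al., 2003).

**Assumption 2.** The $W_i$ are i.i.d. Dirichlet$(\alpha,\dots,\alpha)$, with $\alpha\le1$ and $a:=K\alpha\ge3$.

The Dirichlet designs in the experiments of BBW, $(K,\alpha)=(20,0.3)$ and $(100,0.03)$, satisfy this. Both assumptions are in force throughout.

Provable estimation from anchor words goes back to Arora et al. (2012, 2013), and Bing et al. (2020a) obtained minimax rates for growing $K$. Besides BBW, sparse topics were studied by Wu et al. (2023), who also give confidence intervals based on asymptotic normality, and by Tran et al. (2023). Convergence of the topic vectors under Dirichlet weights was studied by Anandkumar et al. (2012), Wang (2019) and Do et al. (2025). Bing et al. (2022) treat support recovery, but for the weights $W_i$.

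The existing route to the support of $A$ is to threshold an estimator at its error level. The sharpest row-wise bound we know for $N\lesssim p$ is that of Ke and Wang (2024, Theorem 3). For fixed $K$ and well-separated topics it reads
$$
\|\widehat A_{j\cdot}-A_{j\cdot}\|_1\lesssim\|A_{j\cdot}\|_1\sqrt{p\log n/(nN)}. \tag{2}
$$
We are not aware of work that asks whether nonzero entries below this root-$n$ level can be detected.

### 1.1 Our contributions

**The threshold for support recovery.** Suppose each row outside $L$ has at most $d\ge2$ nonzero entries, all in $[\beta,b]$, where $b\le1/N$. With $t$ of logarithmic order, put
$$
\kappa=(d-1)\alpha,\qquad m=\frac{nNb}{Kt},\qquad \nu=\frac{N\tau}{K\alpha}.
$$
For $\tau\asymp1$, Theorem 2 and Corollary 5 show that exact recovery is possible if and only if $\beta\gtrsim\beta^*$, where
$$
\frac{\beta^*}{b}\asymp
\begin{cases}
m^{-1/(1+\kappa)}+\sqrt{\kappa/(m\,\nu^{1-\kappa})},&\kappa<1,\\[2pt]
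\{m\log(e+m\wedge\nu)\}^{-1/2},&\kappa=1,\\[2pt]
\sqrt{\kappa/m},&\kappa>1.
\end{cases} \tag{3}
$$
For example, fix $K$ and $\kappa<1$, and let $n\asymp N\asymp p\asymp1/b$. Thresholding at (2) needs $\beta/b\gtrsim(\log p/p)^{1/2}$. The true threshold is $(\log p/p)^{1/(1+\kappa)}$.

**The optimal precision for each entry.** Formula (3) comes from lower and upper bounds that hold at each individual matrix, with no sparsity assumption (Theorems 1 and 4). Our procedure adapts to the unknown row.

**A limit of co-occurrence methods.** For $\kappa<1$ and $n\to\infty$, any method based on the co-occurrence matrix needs more documents to detect a given entry, by a factor of order at least $\nu^{1-\kappa}/\log K$ (Theorem 3).

### 1.2 Notation

The symbols $c,C,\lesssim,\asymp$ involve absolute constants unless stated otherwise. For $x\in\mathbb R_+^K$, let $x_{-k}$ be $x$ with its $k$th coordinate set to zero. Let $G_1,\dots,G_K$ be i.i.d. Gamma$(\alpha,1)$, and define
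$$
H_x(v)=\Big(\mathbb E\frac1{v+x^\top G}\Big)^{-1},\qquad \sigma_x=\frac{a\alpha\|x\|_1}{N},\qquad \epsilon=\frac{Kt}{nN}\quad(t\ge1).
$$
With $x=A_{j\cdot}$, the *resolution* $\Delta_{jk}(t,\tau)$ is the unique positive solution of
$$
\Delta^2=\epsilon\,H_x\big(\Delta+x_k+\sigma_x/\tau\big). \tag{4}
$$
We write $\beta^*(t,\tau)$ for the solution when $x_k=0$ and $x$ has $d-1$ nonzero entries, all equal to $b$. Appendix A.1 shows that
$$
\Delta_{jk}(t,1)\le\Delta_{jk}(t,\tau)\le\tau^{-1/2}\Delta_{jk}(t,1). \tag{5}
$$
It also shows that $\beta^*(t,\tau)$ satisfies (3) when $m\ge1+\kappa$ and $\nu\ge1$. The constants in the first and last lines of (3) depend on a lower bound for $|\kappa-1|$. Those in our theorems do not.

## 2 Minimax lower bounds

Fix $j\notin L$ and $k\in[K]$. Let $A^{(w)}$ be obtained from $A$ by adding $w$ to $A_{jk}$ and rescaling the rest of column $k$ so that it sums to one. Both matrices satisfy Assumption 1. The bounds in this section hold even when $\alpha$ is known.

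**Theorem 1.** *Let $N\ge a$, and let $x=A_{j\cdot}$ satisfy $\|x\|_\infty\le1/N$. For $0<w\le1/N$,*
$$
\mathrm{KL}(\mathbb P_A,\mathbb P_{A^{(w)}})\lesssim\frac{nN}{K}\,\frac{w^2}{H_x(w+x_k+\sigma_x)}. \tag{6}
$$
*Consequently, for $t\ge1$ and $w=c\{\Delta_{jk}(t,1)\wedge N^{-1}\}$,*
$$
\inf_{\widehat A}\ \max_{A'\in\{A,A^{(w)}\}}\mathbb P_{A'}\big\{|\widehat A_{jk}-A'_{jk}|\ge w/2\big\}\ge e^{-t}/4 .
$$

For $2\le d\le K$ and $\tau_0\le1/2$, let $\mathcal A(d,\beta,b,\tau_0)$ consist of the matrices that satisfy Assumption 1 with $\tau\ge\tau_0$, and whose rows outside $L$ have at most $d$ nonzero entries, all in $[\beta,b]$. Put $q=p-|L|$.

**Theorem 2.** *Let $N\ge a$, $q\ge K$ and $b\le\min\{1/N,\,K/(2qd)\}$. If $0<\beta\le\min\{c\,\beta^*(\log q,1),\,b/2\}$, then*
$$
\inf_{\widehat S}\ \sup_{A\in\mathcal A(d,\beta,b,\tau_0)}\mathbb P_A\{\widehat S\ne\operatorname{supp}(A)\}\ge1/2 .
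$$

**Remark 1.** The quantity $K/(qd)$ is the average nonzero entry of a topic matrix with $qd$ nonzeros, so it is the natural scale for $b$.

**Remark 2.** Up to scaling, $x^\top G$ is the rate at which a document produces word $j$. It is the background against which the contribution of topic $k$ must be seen. Equation (4) involves the harmonic mean of this background, which can be far below its mean. If the word has $d-1$ other topics, they are all below level $s$ in a fraction of about $s^\kappa$ of the documents. For $\kappa<1$ these documents carry most of the information. The term $\sigma_x$ is the level below which a document of length $N$ cannot reveal that its background is small.

## 3 Estimation of the entries of $A$

Fix a word $j$ and a topic $k$, and write $x=A_{j\cdot}$. For a generic document with weights $W$, put $\widetilde W=W_{-k}/(1-W_k)$.

### 3.1 The noise-free case

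Suppose that $W$ and $\Pi_j=x^\top W$ were observed. We have
$$
\Pi_j=x_kW_k+(1-W_k)\,x^\top\widetilde W .
$$
The variables $W_k$ and $\widetilde W$ are independent, a property known as neutrality (Connor and Mosimann, 1969). Choose $g=g(W_k)$ with $\mathbb E[g(1-W_k)]=0$. Then, for every bounded weight $\omega=\omega(\widetilde W)$,
$$
\mathbb E[g\,\omega\,\Pi_j]=x_k\,\mathbb E[g\,\omega\,W_k]. \tag{7}
$$
This isolates $x_k$ and leaves $\omega$ free. The variance of a word count is about its mean, so $\omega$ should be inversely proportional to $x^\top\widetilde W$ plus a small constant. We learn such a weight from earlier batches of documents.

### 3.2 The noisy case

Put the tokens of each document in random order, so that they are i.i.d. given $W$. Cut each document into three blocks of $N_0=\lfloor N/3\rfloor$ tokens, and the corpus into three parts of $\lfloor n/3\rfloor$ documents. A bar denotes an average over the documents in use. The inputs are $t\ge1$ and any $\alpha'\in[\alpha/2,2\alpha]$. The absolute constants $c_1$ and $C_1$ are fixed in Lemmas 3 and 4.

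**Labels.** Let $\widehat\tau_l$ be $K$ times the fraction of tokens in the first part that lie in $L_l$, and let $\widehat\tau=\min_l\widehat\tau_l\le1$. In the other two parts, give each token in $L_l$ the label $l$, independently with probability $\widehat\tau/\widehat\tau_l$. This nearly equalizes the anchor masses. Put $\ell=\lceil K\alpha'/\widehat\tau\rceil$ and $r=\lfloor c_1N_0\widehat\tau\rfloor$.

**Features.** For each document we record the following.

1. In block 1, $h$ indicates whether label $k$ occurs among the first $\ell$ tokens.
2. In block 2, $T$ is the position of the $r$th token with a label in $[K]\setminus\{k\}$, and $Y\in\mathbb N^K$ counts these $r$ labels. Put $\varphi=(1-T/N_0)_+$. We imagine the block continued indefinitely, so that $T$ and $Y$ are always defined. They are observed whenever $\varphi>0$, which is the only case in which they are used.
3. In block 3, $\widehat\Pi$ is the relative frequency of word $j$, and $\widehat W$ is the relative frequency of label $k$ divided by $\widehat\tau$.

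**Calibration.** Using the second part, set
$$
\widehat c=\overline{h\varphi(1-\widehat W)}\Big/\overline{\varphi(1-\widehat W)},\qquad g=\varphi(h-\widehat c),\qquad f=\varphi(h+\alpha').
$$

**Intervals.** Take a batch of $n'$ documents from the third part, a pilot $u\in\mathbb R_+^K$ and $\lambda>0$. Put $\omega=(1+\lambda u^\top Y)^{-1}$, $\epsilon'=Kt/(n'N)$ and
$$
P=K\,\overline{g\omega\widehat\Pi},\qquad Q=K\,\overline{g\omega\widehat W},\qquad S=K\,\overline{f\omega^2\widehat\Pi}.
$$
Inverting a test of (7), in the manner of Anderson and Rubin (1949), gives
$$
\mathcal I_k(u,\lambda)=\Big\{y\in[0,1/N]:\ |P-yQ|\le C_1\big(\sqrt{\epsilon'S}+\epsilon'\big)\Big\}. \tag{8}
$$

**Algorithm 1** (for word $j$).

1. Set $u=0$. Form batches of sizes $1,2,4,\dots$ from the third part, as long as they fit.
2. For each batch in turn, compute for every $k$
$$\mathcal I_{jk}=\bigcap_{i\in\mathbb Z,\ |i|\le2\log_2(nN)}\mathcal I_k(u,2^i),$$
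and then replace $u$ by the vector of left endpoints.
3. Return the last intervals $\mathcal I_{jk}$ and their left endpoints $\widehat A_{jk}$.

If a step is undefined, we return $[0,1/N]$. The cost for all words is $O\big(nK\{N+pK\log(nN)\}\big)$.

### 3.3 Comparison with existing methods

**Co-occurrence methods.** STM and the estimator of Arora et al. (2013) see the data only through
$$
\widehat\Theta=\frac1{n(N-1)}\sum_{i=1}^n\big\{NX_iX_i^\top-\operatorname{diag}(X_i)\big\},
$$
whose row sums are the word frequencies. Such methods must pay for the arithmetic mean $\alpha\|x\|_1$ of the background.

**Theorem 3.** *Fix $A$, $\alpha$, $N\ge a$ and $z>0$. Suppose $j\notin L$, $x_k=0$ and $0<\|x\|_\infty\le1/N$. Let $w_n=z\sqrt{K\alpha\|x\|_1/(nN)}$.*

*(i) As $n\to\infty$, the total variation distance between the laws of $\widehat\Theta$ under $A$ and $A^{(w_n)}$ is at most $Cz+o(1)$.*

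*(ii) Suppose $N\tau\ge Ca$ and $z^2\ge C(\log K)\,H_x(\sigma_x/\tau)/(\alpha\|x\|_1)$. Then, for all large $n$, a test based on (8) separates $A$ from $A^{(w_n)}$ with both error probabilities at most $1/10$.*

If $x$ has $d-1$ equal nonzero entries and $\kappa<1$ is fixed, the condition on $z$ in (ii) is $z^2\gtrsim\nu^{-(1-\kappa)}\log K$. For long documents there are thus entries that can be detected reliably, but for which every test based on $\widehat\Theta$ is nearly powerless.

**Boundary problems for mixtures.** It is known that the Fisher information for a mixing weight can be infinite at zero (Li et al., 2009). Battey et al. (2024) develop the resulting limit theory for two known components, and the same mechanism produces the exponent $1/(1+\kappa)$ here. In our problem the weights are latent and the other $K-1$ entries of the row are unknown. Moreover, the document length caps the information, which gives the second term in the first line of (3).

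## 4 Upper bounds

We assume that, for a large absolute constant $C_0$,
$$
N\tau\ge C_0K\alpha,\qquad n\alpha\ge C_0t. \tag{9}
$$
For comparison, the anchor frequency condition of BBW requires $N\tau\gtrsim K\log(n\vee p)$ in this model.

**Theorem 4.** *Assume (9). With probability at least $1-CpK\log^2(nN)e^{-t}$, simultaneously for all $k$ and all $j$ with $\|A_{j\cdot}\|_\infty\le1/N$,*
$$
A_{jk}\in\mathcal I_{jk}\qquad\text{and}\qquad|\mathcal I_{jk}|\lesssim\Delta_{jk}(t,\tau)\wedge N^{-1}.
$$

**Remark 3.** By (5), this matches Theorem 1 at every such entry within a factor $C\tau^{-1/2}$. The factor is an absolute constant, whatever the value of $\tau$, if $\sigma_x/\tau\lesssim x_k+\Delta_{jk}(t,1)$. On the stated event $0\le\widehat A_{jk}\le A_{jk}$, so there are no false positives.

In the two corollaries we take $t=4\log(npN)$ and assume (9). Their conclusions hold with probability at least $1-C/(npN)$.

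**Corollary 5 (Attaining the threshold).** *Let $A\in\mathcal A(d,\beta,b,\tau_0)$ with $b\le1/N$ and $\beta\ge C\beta^*(t,\tau_0)$. Then $\operatorname{supp}(\widehat A_{j\cdot})=\operatorname{supp}(A_{j\cdot})$ for all $j\notin L$.*

The supports of the rows in $L$ are known. Hence, in the setting of Theorem 2, the threshold is $\beta^*$ up to constants when $\tau_0\asymp1$, $\log(npN)\lesssim\log q$ and $m\ge1+\kappa$. The algorithm does not use $d$, $\beta$ or $b$.

**Corollary 6.** *If each row outside $L$ has at most $d$ nonzero entries, all at most $1/N$, then*
$$
\sum_{j\notin L}\|\widehat A_{j\cdot}-A_{j\cdot}\|_1\lesssim\sqrt{1+d\alpha}\ \,K\sqrt{\frac{\|A\|_0\,t}{nN}} .
$$

**Remark 4.** The bound of BBW (Theorem 2) carries the factor $1/(K\lambda_{\min})$, where $\lambda_{\min}$ is the least eigenvalue of $n^{-1}\sum_iW_iW_i^\top$. Its population value here is $1+K\alpha$. Corollary 6 replaces it by $\sqrt{1+d\alpha}$.

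## 5 Practical aspects of the algorithm

**Choice of $\alpha'$.** Only the order of $\alpha$ is needed. The population version of the normalized anchor co-occurrence matrix $M$ of BBW has diagonal entries $K(\alpha+1)/(a+1)$, which lie between $3/(4\alpha)$ and $2/\alpha$.

**Frequent words.** Suppose only that $\|A_{j\cdot}\|_\infty\le\Lambda/N$ for a known $\Lambda\ge1$. When forming $\widehat\Pi$, count each occurrence of $j$ with probability $1/\Lambda$. The proof of Theorem 4 then applies to $x/\Lambda$. Rescaling gives an interval for $A_{jk}$ of length at most $C\Delta_{jk}(\Lambda t,\tau)$. We do not claim that this is optimal for large $\Lambda$.

## 6 Conclusion

Under Dirichlet weights, the precision attainable for an entry of $A$ is governed by a harmonic mean determined by its row. For words with fewer than $1+1/\alpha$ topics, zeros can be told apart from entries well below the root-$n$ level. Our results rely on the Dirichlet model and on given anchor words, and we have neither optimized the constants nor run experiments. The sharp dependence on a vanishing anchor mass, and the case of very frequent words, remain open.

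## Appendix A. Proofs

### A.1 Useful facts

We realize $W=G/\|G\|_1$. The sum $\|G\|_1$ is Gamma$(a,1)$ and independent of $W$, so $\mathbb E[G\mid W]=aW$. For a symmetric Dirichlet vector on $K'$ coordinates,
$$
\mathbb E[W_lF(W)]=\mathbb E^{(l)}[F(W)]/K', \tag{10}
$$
where under $\mathbb E^{(l)}$ the $l$th parameter is raised by one.

**Lemma 1.** *Let $x=x'+x''$, where $x',x''\ge0$ have disjoint supports.*

*(a) $H_x(v)$ is nondecreasing in $v$ and in $x$, and $H_{sx}(sv)=sH_x(v)$. Hence $H_x(v)/v$ is nonincreasing.*

*(b) $H_x(v)\le H_{x'}(v+\alpha\|x''\|_1)$. Also $v\le H_x(v)\le v+\alpha\|x\|_1$.*

*(c) $1/H_x(v)\asymp\int_0^{1/v}\prod_l(1+sx_l)^{-\alpha}\,ds$.*

*(d) If $\|x''\|_\infty\le v$, then $H_{x'}(v+\alpha\|x''\|_1)\lesssim H_x(v)$.*

*Proof.* Part (a) is immediate. Part (b) is Jensen's inequality in the coordinates of $x''$. For (c), note that $1/H_x(v)=\int_0^\infty e^{-sv}\prod_l(1+sx_l)^{-\alpha}ds$ and that the product is nonincreasing in $s$.

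For (d), we have $\prod_l(1+sx''_l)^{-\alpha}\le e^{-s\alpha\|x''\|_1/2}$ when $s\le1/v$. So (c) gives $1/H_x(v)\lesssim1/H_{x'}(v+\alpha\|x''\|_1/2)$, and (a) finishes the proof. ∎

By (a), the map $w\mapsto w/H_x(w+v)$ is nondecreasing. It follows that (4) has a unique positive root, and that multiplying $\epsilon$ by $s\ge1$ multiplies the root by at most $s$. Inequality (5) also follows from (a).

*Proof of (3).* Put $y=\beta^*/b$. By (c),
$$
my^2\int_0^{1/(y+\kappa/\nu)}(1+s)^{-\kappa}ds\asymp1 .
$$
By (b), $1/m\le y\le1/m+\sqrt{2\kappa/m}\lesssim1$.

- For $\kappa<1$ the integral is of order $(y+\kappa/\nu)^{\kappa-1}$. Solving for $y$ and using $\kappa^\kappa\asymp1$ gives the first line.
- For $\kappa=1$ it is of order $\log(e+m\wedge\nu)$, because $1/m\le y\lesssim m^{-1/2}$.
- For $\kappa>1$ it is of order $1/\kappa$, because its upper limit is at least $c/\kappa$. ∎

Let $\Psi(s)=e^s-1-s$. We use repeatedly that $\Psi(\lambda s)\le\lambda^2\Psi(|s|)$ for $|\lambda|\le1$.

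**Lemma 2.** *(a) If $\mathbb E\Psi(|U|/B)\le\varsigma$, then the average of $n'$ independent copies of $U$ is within $2B(\sqrt{\varsigma t/n'}+t/n')$ of $\mathbb EU$, with probability at least $1-2e^{-t}$.*

*(b) If $Z$ is binomial with mean at most one, then $\mathbb E\Psi(Z)\le5\,\mathbb EZ$.*

*(c) If $Z\mid W\sim\mathrm{Bin}(N',\theta W_k)$ with $N'\theta\ge a$, and $U=aZ/(N'\theta)$, then $\mathbb E\Psi(U/4)\le\alpha$.*

*Proof.* For (a), $\log\mathbb Ee^{\lambda(U-\mathbb EU)/B}\le\lambda^2\varsigma$ when $|\lambda|\le1$. Apply Chernoff's bound with $|\lambda|=1\wedge\sqrt{t/(n'\varsigma)}$. For (b), $\mathbb Ee^Z\le e^{(e-1)\mathbb EZ}\le1+5\mathbb EZ$. For (c), $\mathbb Ee^{U/4}\le\mathbb Ee^{aW_k/2}\le\mathbb Ee^{G_k/2}=2^\alpha\le1+\alpha$. ∎

### A.2 Proofs of Section 2

**Proof of Theorem 1.** For $0<s\le w$, let $p_s$ be the law of the token sequence $\xi=(\xi_1,\dots,\xi_N)$ of one document under $A^{(s)}$, and let $I(s)$ be its Fisher information. Row $j$ of $A^{(s)}$ is $y=x+se_k$, with $\|y\|_\infty\le2/N\le2/3$. Let $\zeta_i$ be the latent topic of token $i$. The score is the conditional expectation, given $\xi$, of
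$$
\sum_i\mathbf 1\{\zeta_i=k\}\Big(\frac{\mathbf 1\{\xi_i=j\}}{y_k}-\frac{\mathbf 1\{\xi_i\ne j\}}{1-y_k}\Big).
$$
Therefore $I(s)\le2I_1+18I_2$, where
$$
I_1=y_k^{-2}\,\mathbb E\Big(\sum_i\mathbf 1\{\xi_i=j\}\,\mathbb P(\zeta_i=k\mid\xi)\Big)^2,\qquad I_2=\mathbb E\Big(\sum_i\mathbf 1\{\zeta_i=k\}\Big)^2 .
$$

Let $\zeta_{-1}=(\zeta_2,\dots,\zeta_N)$ and $\mu=\mathbb E[W\mid\zeta_{-1}]$. Dirichlet conjugacy gives $\mu_l\ge\alpha/(a+N-1)$, so $y^\top\mu\ge\sigma_x/(2a)$. Given $\zeta_{-1}$:

- the pair $(\zeta_1,\xi_1)$ is independent of $\xi_2,\dots,\xi_N$;
- the event $\xi_1=j$ has probability $y^\top\mu$;
- given also this event, $\zeta_1=k$ has probability $y_k\mu_k/y^\top\mu$, and the total count $Z$ of word $j$ has mean at most $3$.

The Cauchy–Schwarz inequality, exchangeability and the conditional Jensen inequality now give
$$
I_1\le\frac N{y_k^2}\,\mathbb E\big[Z\,\mathbf 1\{\xi_1=j\}\,\mathbb P(\zeta_1=k\mid\xi,\zeta_{-1})^2\big]\le3N\,\mathbb E\frac{\mu_k^2}{y^\top\mu}\le9N\,\mathbb E\frac{\mu_k^2}{y^\top\mu+\sigma_x/a}.
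$$
The last integrand is convex in $\mu=\mathbb E[G/a\mid\zeta_{-1}]$. Hence
$$
I_1\le\frac{9N}a\,\mathbb E\frac{G_k^2}{y^\top G+\sigma_x}\le\frac{9N}a\,\mathbb E\frac{G_k^2+G_k}{y_k+\sigma_x+x_{-k}^\top G}\le\frac{27N}{K\,H_{x_{-k}}(y_k+\sigma_x)} .
$$
By Lemma 1(a) and (b), $H_x(y_k+\sigma_x)\le2H_{x_{-k}}(y_k+\sigma_x)$. Also $I_2\le3N^2/(Ka)$, while $H_x(y_k+\sigma_x)\le3a/N$ by Lemma 1(b). Together,
$$
I(s)\lesssim\frac{N}{K\,H_x(s+x_k+\sigma_x)}\le\frac ws\cdot\frac N{K\,H_x(w+x_k+\sigma_x)} .
$$

Comparing the matrices entry by entry gives $p_s/p_w\le(1-2/N)^{-N}\le27$. Minkowski's inequality applied to $p_w-p_0=\int_0^w\dot p_s\,ds$ then yields
$$
\chi^2(p_0,p_w)^{1/2}\le\sqrt{27}\int_0^w\sqrt{I(s)}\,ds .
$$
Since $\mathrm{KL}\le\chi^2$ and the documents are independent, (6) follows.

For the stated $w$, the monotonicity of $w/H_x(w+v)$ bounds the divergence by $Cct\le t$. The two error probabilities of any test sum to at least $e^{-\mathrm{KL}}/2$ (Tsybakov, 2009, Lemma 2.6), which gives the second claim. ∎

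**Proof of Theorem 2.** Construct $A^0$ by giving each row $j\notin L$ one entry equal to $\beta$ and $d-1$ entries equal to $b/2$. Place them cyclically, so that each column receives at most $\lceil qd/K\rceil\le2qd/K$ of them. They contribute at most $1/2$ to each column sum. Spread the remaining mass of column $k$ evenly over $L_k$.

For $j\notin L$, obtain $A^j$ by deleting the entry $\beta$ from row $j$ and dividing its column by $1-\beta$. These $q+1$ matrices lie in the class and have distinct supports. Moreover $A^0=(A^j)^{(\beta)}$. By (6) and Lemma 1(a),
$$
\mathrm{KL}(\mathbb P_{A^j},\mathbb P_{A^0})\le Cc\log q\le\tfrac1{100}\log q
$$
for small $c$. Theorem 2.5 of Tsybakov (2009) states that if the average of these divergences is at most $\gamma\log q$, with $\gamma<1/8$, then the maximal error probability is at least
$$
\frac{\sqrt q}{1+\sqrt q}\Big(1-2\gamma-\sqrt{2\gamma/\log q}\Big).
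$$
For $\gamma=1/100$ and $q\ge3$ this exceeds $1/2$. ∎

### A.3 Proofs of Section 4

The proof of Theorem 4 uses Lemmas 3–5, which are stated and proved in Section A.4.

**Proof of Theorem 4.** Each pilot depends only on earlier documents. We may therefore apply Lemma 4 conditionally to every word, topic, batch and grid point. By a union bound, its conclusions and those of Lemma 3 all hold with the stated probability. In particular, every interval contains its target, and every pilot satisfies $0\le u\le x$.

Let $\epsilon_s=Kt/(2^sN)$ and $\sigma=\sigma_x/\tau$. For a constant $C_3\ge1$ chosen below, let $\delta_s$ solve
$$
\delta_s^2=C_3\,\epsilon_sH_x(\delta_s+\sigma).
$$
Then $\delta_s\ge\epsilon_s$ and $\delta_s\le2\delta_{s+1}$. We show by induction that the pilot entering the batch of size $2^s$ satisfies
$$
x_l\le2u_l\quad\text{whenever}\quad x_l>2\delta_s. \tag{11}
$$
This is vacuous for $s=0$, since $\delta_0\ge1/N$.

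Assume (11) and fix $k$. Write $x_{-k}=x'+x''$, where $x'$ holds the entries above $2\delta_s$. Put
$$
v_0=x_k+\sigma+2\delta_s,\qquad v_1=v_0+\alpha\|x''\|_1 .
$$
Lemma 1(d) gives $v_1\le H_{x'}(v_1)\lesssim H_x(v_0)$. We claim that
$$
|\mathcal I_{jk}|\le C_2\sqrt{\epsilon_sH_x(v_0)}, \tag{12}
$$
with $C_2$ independent of $C_3$.

If $v_1>nN$, then $\epsilon_sH_x(v_0)\gtrsim1$ and the claim is trivial. Otherwise $1/(nN)\le v_1\le nN$. Since $a\le r\le N$, the grid contains $\lambda=a/(rv)$ for some $v\in[v_1,2v_1]$. Lemmas 4 and 5 give
$$
|\mathcal I_{jk}|\lesssim\sqrt{\epsilon_sH_{x'}(v)}+\frac{\epsilon_sH_{x'}(v)}v\lesssim\sqrt{\epsilon_sH_x(v_0)}+\frac{\epsilon_sH_x(v_0)}{v_0}.
$$
The function $H_x(v)/v^2$ is decreasing and $v_0\ge\delta_s+\sigma$, so $\epsilon_sH_x(v_0)/v_0^2\le1/C_3\le1$. The first term therefore dominates, which proves (12).

If $x_k>\delta_s$, then $v_0\le(3x_k/\delta_s)(\delta_s+\sigma)$. By (12) and Lemma 1(a),
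$$
|\mathcal I_{jk}|^2\le3C_2^2x_k\delta_s/C_3\le x_k^2/4
$$
for $C_3=1\vee12C_2^2$. So the new pilot has $u_k\ge x_k/2$. As $2\delta_{s+1}\ge\delta_s$, this proves (11) for $s+1$.

For the last batch, $\epsilon_s\lesssim\epsilon$, and hence $\delta_s\lesssim\Delta_{jk}(t,\tau)$. Now (12) and (4) give $|\mathcal I_{jk}|\lesssim\Delta_{jk}(t,\tau)$. The bound $1/N$ holds by construction. ∎

**Proof of Corollary 5.** Zeros are estimated by zero. Consider an entry $x_k\ge\beta$, and write $\beta^*=\beta^*(t,\tau_0)$. Choose $x^\circ\ge x_{-k}$ with $d-1$ nonzero entries equal to $b$. By (9), $\sigma_x/\tau\le x_k+\sigma_{x^\circ}/\tau_0$. For $v\le x_k$, Lemma 1(a) and (b) give
$$
\epsilon H_x(v+x_k+\sigma_x/\tau)\le\epsilon H_{x^\circ}(4x_k+\sigma_{x^\circ}/\tau_0)\le4x_k\beta^*.
$$
Hence $\Delta_{jk}(t,\tau)\le2\sqrt{x_k\beta^*}$ once $x_k\ge4\beta^*$. For large $C$ the interval is shorter than $x_k$, so it excludes zero. ∎

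**Proof of Corollary 6.** By Lemma 1(b) and (9), $\Delta_{jk}\lesssim\epsilon+\sqrt{\epsilon(x_k+\alpha\|x\|_1)}$. The error is also at most $x_k$, and $x_k\wedge\epsilon\le\sqrt{\epsilon x_k}$. So the error is zero off the support and at most $C\sqrt{\epsilon(x_k+\alpha\|x\|_1)}$ on it. By the Cauchy–Schwarz inequality, the sum is at most $C\sqrt{\epsilon\|A\|_0K(1+d\alpha)}$. ∎

### A.4 Lemmas used in the proof of Theorem 4

Assume (9) and put $\eta=\sqrt{t/(n\alpha)}\le C_0^{-1/2}$. Given the first part of the corpus and $W$, a token has label $l$ with probability $\theta_lW_l$, where $\theta_l=\widehat\tau\,\tau_l/\widehat\tau_l$.

Given $W$, the variables $h$, $T$, $Y$ and block 3 are independent. The vector $Y$ is multinomial with $r$ trials and probabilities $\theta_l\widetilde W_l/\theta^\top\widetilde W$. In particular, given $\widetilde W$, it is independent of $(W_k,h,\varphi,\widehat\Pi,\widehat W)$.

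**Lemma 3.** *For a small absolute constant $c_1$, the first two parts satisfy the following with probability at least $1-CKe^{-t}$. We have $|\theta_l/\widehat\tau-1|\lesssim\eta$ for all $l$, $\max_l\theta_l\le2\min_l\theta_l$, and $a\le r\asymp N\tau$. For every $k$ and a new document, $|g|\lesssim f\le3$ and*
$$
\mathbb E[gW_k\mid\widetilde W]\asymp\mathbb E[fW_k\mid\widetilde W]\asymp\frac1K,\qquad
\mathbb E[f(1-W_k)\mid\widetilde W]\asymp\alpha,\qquad
\big|\mathbb E[g(1-W_k)\mid\widetilde W]\big|\lesssim\alpha\eta .
$$

*Proof.* Lemma 2(a) and (c) give $|\widehat\tau_l/\tau_l-1|\lesssim\eta$ for all $l$. This yields the claims on $\theta$ and $r$, as well as $\ell\le N_0$ and $\ell\theta_k\asymp a$.

*The factor $\varphi$.* We have $\mathbb E[\varphi\mid W]=F\big((1-W_k)\theta^\top\widetilde W\big)$, where
$$
F(y)=N_0^{-1}\sum_{s<N_0}\mathbb P(T_y\le s)
$$
and $T_y$ is the waiting time for $r$ successes of probability $y$. Differentiating the binomial tail gives $y\,\partial_y\mathbb P(T_y\le s)=s\,\mathbb P(T_y=s)$. Thus $0\le yF'(y)\le1$. With $\Phi=F(\widehat\tau(1-W_k))$, it follows that
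$$
\mathbb E[\varphi\mid W]=\Phi+O(\eta). \tag{13}
$$
Since $\mathbb ET_y=r/y$, we have $1-\Phi\le c_1/(1-W_k)$. Hence
$$
\mathbb E[\Phi(1-W_k)]\ge\frac23-c_1,\qquad\mathbb E[(1-\Phi)W_k]\le\frac{c_1\alpha}{a-\alpha-1}\le\frac{3c_1}K. \tag{14}
$$

*The indicator $h$.* Put $\psi=\psi(W_k)=\mathbb E[h\mid W]=1-(1-\theta_kW_k)^\ell$. Then $\mathbb E\psi\le\ell\theta_k/K\lesssim\alpha$. By (10),
$$
K\operatorname{Cov}(\psi,W_k)=\mathbb E\big[\psi(W_k+B(1-W_k))-\psi(W_k)\big],
$$
where $B\sim\mathrm{Beta}(1,a)$ is independent of $W_k$. The integrand is nonnegative. The event $\{W_k\le3/(2K),\,B\ge1/a\}$ has probability at least $1/12$, and on it the integrand is at least $e^{-3\ell\theta_k/a}(1-e^{-\ell\theta_k/(2a)})$. So $\operatorname{Cov}(\psi,W_k)\ge c_0/K$, for an absolute $c_0\le1$ that does not depend on $c_1$. Take $c_1=c_0/6$.

*Calibration.* Let $c_*=\mathbb E[\psi\Phi(1-W_k)]/\mathbb E[\Phi(1-W_k)]$. As $\psi$ increases and $\Phi(1-W_k)$ decreases in $W_k$, we have $0\le c_*\le\mathbb E\psi$. Using (14),
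$$
\mathbb E[\Phi(\psi-c_*)(1-W_k)]=0,\qquad\mathbb E[\Phi(\psi-c_*)W_k]\ge\frac{c_0-3c_1}K=\frac{c_0}{2K}. \tag{15}
$$
By Lemma 2, the averages of $h\varphi$, $h\varphi\widehat W$ and $\varphi\widehat W$ are within $O(\alpha\eta)$ of their means, and that of $\varphi$ is within $O(\eta)$. Combine this with (13) and $\mathbb E[\widehat W\mid W]=(1+O(\eta))W_k$. The numerator and denominator of $\widehat c$ then differ from those of $c_*$ by $O(\alpha\eta)$ and $O(\eta)$, respectively.

Thus $\widehat c=c_*+O(\alpha\eta)$, and $|g|\lesssim f$. Replacing $\Phi$ by $\mathbb E[\varphi\mid W]$ and $c_*$ by $\widehat c$ changes the two expectations in (15) by $O(\alpha\eta)$ and $O(\eta/K)$, for every value of $\widetilde W$. This proves the claims on $g$. Those on $f$ follow from $|g|\lesssim f\le3$, $\mathbb E\psi\lesssim\alpha$, (13) and (14). ∎

From here on we condition on the first two parts and on the event of Lemma 3. For fixed $u$ and $\lambda$, define
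$$
V=\mathbb E\big[\omega^2(x_k+a\,x^\top\widetilde W)\big].
$$

**Lemma 4.** *Let $\|x\|_\infty\le1/N$, and let $C_1$ be a large absolute constant. With probability at least $1-6e^{-t}$, the interval (8) contains $x_k$ and has length at most $C(\sqrt{\epsilon'V}+\epsilon')/\mathbb E\omega$.*

*Proof.* We have $\mathbb E[\widehat\Pi\mid W]=x_kW_k+(1-W_k)x^\top\widetilde W$. Conditioning on $\widetilde W$ and using Lemma 3 gives $\mathbb ES\asymp V$, $\mathbb EQ\asymp\mathbb E\omega$ and
$$
|\mathbb EP-x_k\mathbb EQ|\lesssim\eta\,\mathbb E\big[\omega(x_k+a\,x^\top\widetilde W)\big]\le\eta\sqrt{2aV/N}\le\sqrt{2\epsilon'V}.
$$
The last two steps use the Cauchy–Schwarz inequality, $\|x\|_\infty\le1/N$ and $\eta^2a/N=\epsilon\le\epsilon'$.

Given $W$ and the first two blocks, $N_0\widehat\Pi$ is binomial with mean at most one. By Lemma 2(b), both $U=g\omega N_0\widehat\Pi$ and $U=f\omega^2N_0\widehat\Pi$ satisfy
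$$
\mathbb E\Psi(|U|/C)\lesssim N\,\mathbb E[f\omega^2\widehat\Pi]\asymp NV/K .
$$
The variables $\omega$ and $\widehat W$ are independent, so Lemma 2(c) gives $\mathbb E\Psi(|g\omega a\widehat W|/C)\le\alpha\,\mathbb E\omega^2$. By Lemma 2(a), with the stated probability,
$$
|P-\mathbb EP|+|S-\mathbb ES|\lesssim\sqrt{\epsilon'V}+\epsilon',\qquad|Q-\mathbb EQ|\lesssim\sqrt{N\epsilon'\,\mathbb E\omega^2}+N\epsilon'.
$$
The first bound gives $S+\epsilon'\asymp V+\epsilon'$. Since $Nx_k\le1$, the second gives $x_k|Q-\mathbb EQ|\lesssim\sqrt{\epsilon'V}+\epsilon'$. Hence $|P-x_kQ|\lesssim\sqrt{\epsilon'S}+\epsilon'$, which proves coverage.

If $N\epsilon'\le c\,\mathbb E\omega$ for a small $c$, then $Q\gtrsim\mathbb E\omega$ and the length bound follows from (8). Otherwise the length is at most $1/N\lesssim\epsilon'/\mathbb E\omega$. ∎

The next lemma shows that an entry missed by the pilot costs only its mean contribution to the background.

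**Lemma 5.** *Let $x_{-k}=x'+x''$ with disjoint supports, and suppose that $0\le u\le x$ and $x'\le2u$. Let $\lambda=a/(rv)$, where $v\ge x_k+\sigma_x/\tau+\alpha\|x''\|_1$. Then*
$$
\mathbb E\omega\gtrsim v/H_{x'}(v),\qquad V\lesssim v^2/H_{x'}(v).
$$

*Proof.* Write $G_{-k}=R\widetilde W$, where $R\sim\mathrm{Gamma}(a-\alpha,1)$ is independent of $\widetilde W$. Then $\mathbb E[a/R]\le3$, and $(v+Rs)^{-1}\le(1+a/R)(v+as)^{-1}$ for $s\ge0$. Also $\mathbb E[Y/r\mid\widetilde W]\le2\widetilde W$. By Jensen's inequality and Lemma 1,
$$
\mathbb E\omega\ge\frac12\,\mathbb E\frac v{v+a\,x^\top\widetilde W}\ge\frac v{8H_{x_{-k}}(v)}\ge\frac v{16H_{x'}(v)} .
$$

For the second claim, let $\mathbb E'$ denote either $\mathbb E$ or $\mathbb E^{(i)}$ with $i\in\operatorname{supp}(x'')$. Let $\alpha_l$ be the corresponding Dirichlet parameters. The likelihood of $Y$ given $G_{-k}$ is proportional to
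$$
\prod_{l\ne k}G_l^{Y_l}\int_0^\infty s^{r-1}e^{-s\theta^\top G_{-k}}\,ds .
$$
So the posterior of $G_{-k}$ is a mixture, over $s$, of the laws of $(G'_l/(1+s\theta_l))_{l\ne k}$, with independent $G'_l\sim\mathrm{Gamma}(\alpha_l+Y_l,1)$. The numbers $1+s\theta_l$ differ by a factor of at most two. Therefore $\mathbb E'[\widetilde W_l\mid Y]\le2(\alpha_l+Y_l)/r$.

On the support of $x'$ we have $\alpha_l=\alpha$. Using $r\asymp N\tau$ and $v\ge\sigma_x/\tau$, we obtain
$$
v+\mathbb E'[a\,x'^\top\widetilde W\mid Y]\le v+\frac{2a\alpha\|x\|_1}r+\frac{4a\,u^\top Y}r\lesssim\frac v\omega. \tag{16}
$$
Apply Jensen's inequality twice, first given $Y$ and then given $\widetilde W$, where $\mathbb E'[G_{-k}\mid\widetilde W]\le2a\widetilde W$. This gives
$$
\mathbb E'\omega\lesssim\mathbb E'\frac v{v+a\,x'^\top\widetilde W}\lesssim\mathbb E'\frac v{v+x'^\top G}=\frac v{H_{x'}(v)}. \tag{17}
$$
Finally, (10), (16) and $\omega\le1$ yield
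$$
V\lesssim x_k\,\mathbb E\omega+v\,\mathbb E\omega+\frac a{K-1}\sum_ix''_i\,\mathbb E^{(i)}\omega .
$$
By (17) and the condition on $v$, this is at most $Cv^2/H_{x'}(v)$. ∎

### A.5 Proof of Theorem 3

Discard the zero rows of $A$, so that every token sequence has positive probability under $p_0$. For (i), we construct a perturbation of $p_0$ that is hard to detect but has the same first-order effect on $\mathbb E\widehat\Theta$ as $p_w$.

*Step 1: a substitute for $W_k$.* Let $v\in\mathbb R^K$ and $l\ne k$. The formulas for Dirichlet means and variances give
$$
\mathbb E^{(k)}v^\top W-\mathbb E^{(l)}v^\top W=\frac{v_k-v_l}{a+1},\qquad\operatorname{Var}^{(l)}(v^\top W)\ge\frac{\alpha(v_k-v_l)^2}{2(a+1)(a+2)} .
$$
Hence $\alpha(\mathbb E^{(k)}v^\top W)^2\lesssim\mathbb E^{(l)}(v^\top W)^2$. Multiply by $x_l$, sum over $l$ and use (10). With $\Sigma=\mathbb E[(x^\top W)WW^\top]$ and $J=(K\alpha\|x\|_1)^{-1}$, this gives
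$$
(\mathbb E[W_k\,v^\top W])^2\lesssim J\,v^\top\Sigma v .
$$
The matrix $\Sigma$ is positive definite. Taking $v=\Sigma^{-1}\mathbb E[W_kW]$ and $\gamma=(x^\top W)(v^\top W)$, we get
$$
\mathbb E[\gamma W]=\mathbb E[W_kW],\qquad\mathbb E[\gamma^2/x^\top W]\lesssim J. \tag{18}
$$

*Step 2: the perturbation.* Put $\Pi=AW$, $\chi=W_k-\gamma$ and $D=\gamma e_j-W_kA_{\cdot k}+\chi\Pi$. Then $\mathbb E\chi=0$, and the coordinates of $D$ sum to zero. Define
$$
\mathsf s(\xi)=\mathbb E\Big[-2\chi+\sum_{i=1}^ND_{\xi_i}/\Pi_{\xi_i}\ \Big|\ \xi\Big].
$$
This function is symmetric and has mean zero. By (18),
$$
\mathbb E[\mathsf s\,e_{\xi_1}e_{\xi_2}^\top]=\mathbb E[-2\chi\Pi\Pi^\top+D\Pi^\top+\Pi D^\top]=\mathbb E\big[W_k\{(e_j-A_{\cdot k})\Pi^\top+\Pi(e_j-A_{\cdot k})^\top\}\big]. \tag{19}
$$
The right side is the derivative of $\mathbb E_{A^{(w)}}\widehat\Theta$ at $w=0$.

Since $\Pi\ge W_kA_{\cdot k}$, $x^\top W\le1$ and $1/K\le J$,
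$$
\mathbb E\mathsf s^2\le4\mathbb E\chi^2+3N\,\mathbb E\big[\gamma^2/x^\top W+W_k+\chi^2\big]\lesssim NJ .
$$
For large $n$, $\widetilde p_n=p_0(1+w_n\mathsf s)$ is a probability distribution. By Pinsker's inequality, its $n$-fold product is within total variation distance $C\sqrt{nw_n^2NJ}=Cz$ of that of $p_0$.

*Step 3: comparing $\widetilde p_n$ with $p_{w_n}$.* Record how often each sequence in $[p]^N$ occurs in the corpus. The matrix $n\widehat\Theta$ is the image of this count vector under a fixed rational linear map $\mathcal T$, which preserves the sum of the entries. By (19), $\dot p_0-p_0\mathsf s\in\ker\mathcal T$. This kernel is spanned by integer vectors, so it contains integer vectors
$$
b_n=nw_n(\dot p_0-p_0\mathsf s)+O(1)=n(p_{w_n}-\widetilde p_n)+O(1),
$$
where $O(1)$ means bounded in $n$.

The vectors $\mathrm{Multinomial}(n,p_{w_n})$ and $\mathrm{Multinomial}(n,\widetilde p_n)+b_n$ lie on the same lattice. Their means differ by $O(1)$, and both sets of cell probabilities converge to the positive vector $p_0$. The de Moivre–Laplace local limit theorem, which is uniform on compact subsets of the open simplex, shows that their total variation distance tends to zero. Since $\mathcal Tb_n=0$, the same holds for the two laws of $\widehat\Theta$. With Step 2, this proves (i).

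For (ii), take $t=C\log K$ and use the whole third part as one batch. Compute (8) with $u=x$ and $\lambda=a/(rv)$, where $v=2\sigma_x/\tau$. Reject $A$ if the interval excludes zero.

For large $n$, Lemmas 3–5 apply under both hypotheses, with $x'=x$ and $x''=0$. With probability at least $9/10$, the interval then contains the true entry and has length at most $C\sqrt{\epsilon H_x(\sigma_x/\tau)}+O(1/n)$. Under the condition on $z$, this is less than $w_n$. ∎

## References

- Anandkumar, A., Foster, D., Hsu, D., Kakade, S. and Liu, Y.-K. (2012). A spectral algorithm for latent Dirichlet allocation. *NIPS*.
- Anderson, T. W. and Rubin, H. (1949). Estimation of the parameters of a single equation in a complete system of stochastic equations. *Ann. Math. Statist.* 20.
- Arora, S., Ge, R. and Moitra, A. (2012). Learning topic models: going beyond SVD. *FOCS*.
- Arora, S., Ge, R., Halpern, Y., Mimno, D., Moitra, A., Sontag, D., Wu, Y. and Zhu, M. (2013). A practical algorithm for topic modeling with provable guarantees. *ICML*.
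- Battey, H., McCullagh, P. and Xiang, D. (2024). Non-standard boundary behaviour in two-component mixture models. arXiv:2407.20162.
- Bing, X., Bunea, F. and Wegkamp, M. (2020a). A fast algorithm with minimax optimal guarantees for topic models with an unknown number of topics. *Bernoulli* 26.
- Bing, X., Bunea, F. and Wegkamp, M. (2020b). Optimal estimation of sparse topic models. *J. Mach. Learn. Res.* 21(177).
- Bing, X., Bunea, F., Strimas-Mackey, S. and Wegkamp, M. (2022). Likelihood estimation of sparse topic distributions in topic models and its applications to Wasserstein document distance calculations. *Ann. Statist.* 50.
- Blei, D., Ng, A. and Jordan, M. (2003). Latent Dirichlet allocation. *J. Mach. Learn. Res.* 3.
- Connor, R. and Mosimann, J. (1969). Concepts of independence for proportions with a generalization of the Dirichlet distribution. *J. Amer. Statist. Assoc.* 64.
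- Do, D., Chakraborty, S., Terhorst, J. and Nguyen, X. (2025). Dirichlet moment tensors and the correspondence between admixture and mixture of product models. arXiv:2509.25441.
- Ke, Z. T. and Wang, J. (2024). Entry-wise eigenvector analysis and improved rates for topic modeling on short documents. arXiv:2405.17806.
- Li, P., Chen, J. and Marriott, P. (2009). Non-finite Fisher information and homogeneity: an EM approach. *Biometrika* 96.
- Tran, H., Liu, Y. and Donnat, C. (2023). Sparse topic modeling via spectral decomposition and thresholding. arXiv:2310.06730.
- Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
- Wang, Y. (2019). Convergence rates of latent topic models under relaxed identifiability conditions. *Electron. J. Statist.* 13.
- Wu, R., Zhang, L. and Cai, T. T. (2023). Sparse topic modeling: computational efficiency, near-optimal algorithms, and statistical inference. *J. Amer. Statist. Assoc.* 118.
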